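# Averaging Distributionally Robust Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear individualized treatment rules are often fitted several times and reported through their average coefficients. Mo, Qi and Liu (2020) do this for their distributionally robust rules. The worst-case value is not concave in the coefficients, and we show that the average of good rules can have the lowest possible worst-case value. We then ask how much extra robustness the individual rules need for their average to be safe. For the $L^k$ uncertainty set with constant $c$ and conjugate exponent $k^\star$, the answer is a factor multiplying $c^{k^\star}$. Its worst-case order is the dimension for arbitrary covariates, $\log c$ for log-concave or independent sub-Gaussian covariates, and $\log c/\log\log c$ for Gaussian covariates. The last two orders depend neither on the dimension nor on the number of rules, and they require no smoothness of the treatment effect. If the worst-case values are positive and the effect is bounded, the dependence on $c$ disappears for log-concave covariates but not for binary ones. All these orders are sharp. The results also give a dimension-free centerpoint theorem for every population in the uncertainty set.

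## 1 Introduction

Treatment decisions in medicine and public policy are frequently based on a linear score of individual characteristics, since a score is easy to apply and to audit. The sign of the score defines an *individualized treatment rule (ITR)*, which is usually chosen to maximize the expected outcome in the training population (Qian and Murphy, 2011; Kitagawa and Tetenov, 2018). When the deployment population may differ, Mo, Qi and Liu (2020) maximize the worst-case value over a set of covariate distributions. The size of this set is controlled by a *DR-constant* $c$, and the maximizer is called the *distributionally robust ITR (DR-ITR)*.

A fitted DR-ITR depends on a randomized estimate of the treatment effect. In their analysis of the ACTG 175 trial, Mo, Qi and Liu therefore repeat the fit 20 times and report the average coefficient vector. The same step is taken when bootstrap fits, site-specific fits or the iterates of an algorithm are merged into one score. Is the averaged rule still robust? Jensen's inequality gives no answer, because the worst-case value is not even quasi-concave in the coefficients.

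Existing results on averaging make assumptions on the coefficients. Shi, Lu and Song (2018) average value-search estimators that concentrate around a unique maximizer in fixed dimension. Gilad-Bachrach, Navot and Tishby (2004) control the mean of a log-concave distribution of linear classifiers. For arbitrary coefficients, the only general bound we know comes from Carathéodory's theorem and loses a factor of the order of the dimension.

Results that instead make assumptions on the covariates address different problems. A linear chance constraint is convex under a symmetric log-concave law (Lagoa, Li and Sznaier, 2005), but this corresponds to a constant treatment effect. Work on agnostic learning constructs classifiers with nearly optimal error under log-concave or uniform binary covariates (Awasthi, Balcan and Long, 2017; Chandrasekaran et al., 2025; Diakonikolas, Kane and Ma, 2026; Zheng, 2026; arXiv:2612.31815). Those guarantees concern the output of a designed algorithm, whereas we need one for every convex combination of given rules.

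In this paper, we determine the price of averaging. We suppose that each rule is robust at a constant $c'$, and ask how large $c'$ must be for the average to keep essentially the same guarantee at $c$. Table 1 gives the answer, with matching upper and lower bounds in every row.

**Table 1.** Worst-case order of $(c'/c)^{k^\star}$ for large $c$, with the accuracy and the scale of the treatment effect held fixed.

| Covariates in $\mathbb R^p$ | Price of averaging |
|---|---|
| Arbitrary (attained by independent rare binary covariates) | $p$ |
| Log-concave | $\log c$ |
| Independent sub-Gaussian (attained by balanced binary covariates) | $\log c$ |
| Gaussian | $\log c/\log\log c$ |
| Log-concave, with a bounded effect and a fixed positive worst-case value | $1$ |

The main tool is a structural lemma. If averaging multiplies the error by $N$, then a noticeable part of the population lies in a small cross-polytope after projection to a dimension of order $N$. A consequence is that every population in the uncertainty set has a point whose Tukey depth is at least of order $1/\log c$, or $\log\log c/\log c$ around a Gaussian law. The classical bounds are $1/(p+1)$ for arbitrary laws (Rado, 1946) and $1/e$ for exactly log-concave ones (Grünbaum, 1960; Caplin and Nalebuff, 1991).

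Section 2 sets up the problem, gives an example and states the structural lemma. Section 3 contains the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material at the end.

## 2 Methodology

### 2.1 The DR-Value of a Linear Rule

Let $X\in\mathbb R^p$ have the training distribution $\mathbb P$, and let $C=C(X)$ be the conditional treatment effect (CTE). An affine function $f$ defines the rule $d_f(x)=+1$ if $f(x)\ge0$ and $d_f(x)=-1$ otherwise. Fix $k\in(1,\infty]$ and write $q=k^\star=k/(k-1)$, with $q=1$ when $k=\infty$. For $c\ge1$, the uncertainty set and the *DR-value* of Mo, Qi and Liu (2020) are
$$
\mathcal P_c=\{\mathbb Q\ll\mathbb P:\|d\mathbb Q/d\mathbb P\|_k\le c\},\qquad
\mathcal V_c(f)=\inf_{\mathbb Q\in\mathcal P_c}\mathbb E_{\mathbb Q}[C\,d_f(X)].
$$
Norms of random variables are taken under $\mathbb P$. A positive DR-value means that the rule beats random assignment in every population of $\mathcal P_c$. For $C\in L^q$ we have the dual representation (Duchi and Namkoong, 2021; Mo, Qi and Liu, 2020, Corollary 3)
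$$
-\mathcal V_c(f)=\inf_{\eta\in\mathbb R}\{\eta+cF_\eta(f)^{1/q}\},\qquad F_\eta(f)=\mathbb E(-Cd_f-\eta)_+^q. \tag{1}
$$

Throughout, $f_1,\dots,f_J$ are affine functions and $\bar f$ is any convex combination of them. Rescaling a score by a positive number does not change its rule, so we may drop the zero weights and write $\bar f=\sum_jf_j$. In particular, the coefficients may be normalized in any way before they are averaged.

### 2.2 Covariate Distributions

We place no structure on the CTE or on the rules. The following condition concerns only the covariates.

**Assumption 1 (Covariates).** $X$ is an affine image of a finite-dimensional random vector $\xi$ of one of the following types:

- (I) $\xi$ has a log-concave density;
- (II) $\xi$ has independent coordinates with mean 0, variance 1 and sub-Gaussian norm at most $\sigma$;
- (III) $\xi$ is as in (II), and each coordinate has a density bounded by $\sigma$.

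Every Gaussian vector is of type (III). For $\ell\ge1$, put
$$
\Lambda(\ell)=\ell\ \text{ in cases (I) and (II)},\qquad \Lambda(\ell)=\ell/\log(e\ell)\ \text{ in case (III)}.
$$
This function is nondecreasing and 1-Lipschitz, and $\Lambda(a\ell)\le a\Lambda(\ell)$ for $a\ge1$. Constants $K,K_0,K_1,\dots$ depend only on $k$ and $\sigma$, and $K$ may change from line to line.

### 2.3 An Illustrative Example

Consider $p\ge2$ independent binary risk factors. Let $C=1$ if at least one is present and $C=-1$ otherwise. Define
$$
f_j(x)=\sum_{l\ne j}x_l-1+\frac1{2p},\qquad j=1,\dots,p. \tag{2}
$$
The rule $f_j$ errs only at the unit vector $e_j$. The equally weighted average is negative exactly when $\sum_lx_l\le1$, so it errs at all of $e_1,\dots,e_p$.

For $k=2$, an error probability $a$ has worst case $\min\{1,a+\sqrt{(c^2-1)a(1-a)}\}$ over $\mathcal P_c$. This gives the values in Table 2.

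**Table 2.** DR-values for $p=10$ and $k=2$. The possible range is $[-1,1]$.

| Prevalence of each factor | Rule | $c=1$ | $c=2$ | $c=11$ |
|---|---|---|---|---|
| 0.1 | each $f_j$ | 0.923 | 0.254 | −1 |
| 0.1 | average | 0.225 | −1 | −1 |
| 0.5 | each $f_j$ | 0.998 | 0.890 | 0.314 |
| 0.5 | average | 0.980 | 0.640 | −1 |

In both settings there is a DR-constant at which every rule beats random assignment while the average has the lowest possible DR-value. With rare factors this happens at a small constant. With balanced factors, the constant must be exponentially large in $p$. We will show that the second behavior is general under Assumption 1.

### 2.4 Weighted Errors and Cross-Polytopes

The dual form (1) leads to weighted classification. For a label $S=S(X)\in\{\pm1\}$ and a weight $W=W(X)\ge0$, write
$$
\operatorname{err}(f)=\operatorname{err}_W(f)=\mathbb E[W\,\mathbf 1(d_f\ne S)].
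$$
If several scores prescribe the same treatment at a point, so does their average. Carathéodory's theorem therefore gives
$$
\operatorname{err}(\bar f)\le\min\{J,p+2\}\max_j\operatorname{err}(f_j). \tag{3}
$$
The next lemma describes what a large loss requires. It holds for any covariate law with finite moments. We write $\operatorname{aconv}(w_j)=\{\sum_jb_jw_j:\|b\|_1\le1\}$.

**Lemma 1 (Cross-Polytope Lemma).** *Let $0\le W\le1$, $t\in(0,1]$, $\ell=\log(e/t)$, and let $m\ge1$ be an integer. Suppose that $\operatorname{err}(f_j)\le t$ for all $j$ and $\operatorname{err}(\bar f)\ge512(m+1)t$. Then there are an orthogonal projection $\Pi$ of rank $m$ and vectors $w_0,\dots,w_m$ in its range such that*
$$
\max_j|w_j|\le\sup_{|u|=1}\|u^\top X\|_\ell,\qquad \mathbb P\{\Pi X\in\operatorname{aconv}(w_0,\dots,w_m)\}\ge t.
$$

The proof rescales the individuals on whom the average errs, and then extracts a diagonally dominant matrix by random selection. The selection step is the classical one from restricted invertibility in $\ell_1$ (see Bourgain and Tzafriri, 1987).

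## 3 Theoretical Properties

We first remove the dimension and the number of rules from (3).

**Theorem 2 (Weighted Error of an Average).** *Let $0\le W\le1$, $t\in(0,1]$, and suppose that $\operatorname{err}(f_j)\le t$ for all $j$.*

*(a) Under Assumption 1, $\operatorname{err}(\bar f)\le Kt\,\Lambda(\log(e/t))$. In case (I), one can take $K=5$.*

*(b) In case (I), if also $W\ge1/\kappa$, then $\operatorname{err}(\bar f)\le17\,t\log(e\kappa)$.*

When $|C|\le1$, the choice $W=|C|$, $S=\operatorname{sign}C$ makes $2\operatorname{err}(f)$ the ordinary regret relative to the best unrestricted ITR. Theorem 2 therefore also applies to standard ITRs. Our main result concerns the DR-value. Write $v_-=\max(-v,0)$.

**Theorem 3 (DR-Value of an Average).** *Suppose that Assumption 1 holds and $\|C\|_{2k^\star}\le M$. Let $c\ge1$, $\lambda\ge1$, $0<\epsilon\le M$, and*
$$
c'\ge K\lambda\,c\,\Lambda\!\left(\log\frac{ecM}{\epsilon}\right)^{1/k^\star}.
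$$
*If $\mathcal V_{c'}(f_j)\ge v$ for all $j$, then*
$$
\mathcal V_c(\bar f)\ge v-v_-/\lambda-\epsilon .
$$
*Without Assumption 1, the same conclusion holds with $\epsilon=0$ when $c'\ge K\lambda c\min\{J,p+2\}^{1/k^\star}$.*

Thus the DR-value is quasi-concave up to a slowly growing change of the DR-constant. Since only a moment of $C$ is needed, the theorem covers the cubic CTE with Gaussian covariates used in the simulations of Mo, Qi and Liu (2020).

**Remark 1 (Refitting).** Suppose that $f_j$ maximizes to within $\delta$ the DR-value at $c'$ computed from an estimate $\widehat C_j$, where $\|\widehat C_j-C\|_\infty\le\delta$. Then Theorem 3 applies with $v=\sup_f\mathcal V_{c'}(f)-3\delta$. The fits need not be independent or close to each other, and the maximizer need not be unique.

**Remark 2 (Mixtures).** Applying Theorem 2(a) to each component extends it to a mixture of $r$ laws satisfying Assumption 1, with $K$ replaced by $rK$. Theorem 3 then follows with a constant that also depends on $r$.

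For log-concave covariates and positive DR-values, the price does not grow with $c$.

**Theorem 4 (Positive DR-Values).** *Suppose that Assumption 1(I) holds, $|C|\le M$, $v>0$, and*
$$
c'\ge c\,\big[18\{1+k^\star\log(1+M/v)\}\big]^{1/k^\star}.
$$
*If $\mathcal V_{c'}(f_j)\ge v$ for all $j$, then $\mathcal V_c(\bar f)\ge v$.*

The *Tukey depth* of a point under $\mathbb Q$ is the infimum of $\mathbb Q(H)$ over the closed halfspaces $H$ containing it. Theorem 2 has the following consequence for the uncertainty set itself.

**Corollary 5 (Centerpoints).** *Under Assumption 1, every $\mathbb Q\in\mathcal P_c$ has a point of Tukey depth at least $1/\{K\Lambda(\log(ec))\}$.*

None of these orders can be improved.

**Theorem 6 (Sharpness).** *In (a)–(c), let $X$ have independent standard Laplace, Bernoulli$(1/2)$ or standard normal coordinates, representing cases (I), (II) and (III). The dimension is chosen as part of each example.*

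*(a) For all small $t$, there are $S$, $W\in[0,1]$ and rules with $\operatorname{err}(f_j)\le t$ and $\operatorname{err}(\bar f)\ge t\Lambda(\log(e/t))/K$.*

*(b) For all large $c$, put $c'=c\,\Lambda(\log(ec))^{1/k^\star}/K$. There are a CTE with $|C|\le1$ and rules with $\mathcal V_c(\bar f)=-1$, although $\mathcal V_{c'}(f_j)\ge-1/8$ for all $j$. In the Bernoulli case, even $\mathcal V_{c'}(f_j)\ge1/2$. Moreover, under some $\mathbb Q\in\mathcal P_c$, every point has depth at most $K/\Lambda(\log(ec))$.*

*(c) In the Laplace case, for all large $c$ and small $v>0$, put $c'=c\{\log(1/v)\}^{1/k^\star}/K$. There are a CTE with $|C|\le1$ and rules with $\mathcal V_{c'}(f_j)\ge v$ and $\mathcal V_c(\bar f)<0$.*

*(d) For $p\ge2$ and $c\ge4$, put $c'=cp^{1/k^\star}/4$. There are $p$ independent binary covariates, a CTE with $|C|=1$ and rules with $\mathcal V_{c'}(f_j)\ge1/2$ and $\mathcal V_c(\bar f)=-1$.*

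With $M=\lambda=1$ and $\epsilon=1/4$, the conclusion of Theorem 3 would give $\mathcal V_c(\bar f)\ge-1/2$ in (b) and (d). These examples therefore match its requirement on $c'$ up to a constant. Part (c) matches Theorem 4, and the Bernoulli case of (b) shows that Theorem 4 fails for binary covariates.

## 4 Discussion

We have determined how far the DR-value of a linear rule is from being quasi-concave. Averaging can destroy robustness. For Gaussian, log-concave or balanced independent covariates, however, the loss is repaired by a logarithmic increase of the DR-constant, however many covariates and rules there are. Rare binary covariates have no such protection. When they are present, an averaged rule should be evaluated in its own right.

We have not optimized the constants. With about a dozen covariates, as in the ACTG 175 analysis, the elementary bound (3) is typically the smaller one. Our upper bounds matter when both $p$ and $J$ are large. The leading constants remain open, as does the price of averaging polynomial scores.

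## Supplementary Material

### S.1 Proof of Lemma 1

Write $f_j(x)=\beta_j^\top(1,x)$ and $\operatorname{err}(\bar f)=Nt$, so that $N\ge512(m+1)$. Define a probability measure by
$$
d\mathbb Q=\frac{W\mathbf 1(d_{\bar f}\ne S)}{Nt}\,d\mathbb P .
$$
Put $g_j=Sf_j(X)$, $H_j=\{g_j<0\}$ and $A=\sum_j|g_j|$. The rule $f_j$ errs on $H_j$, so $\mathbb Q(H_j)\le1/N$. Also $\sum_jg_j\le0$ holds $\mathbb Q$-almost surely, and hence $A\le2\sum_j(g_j)_-$.

*Step 1: Rescaling.* Where $A=0$, the rules $f_1$ and $\bar f$ agree, so $\mathbb Q(A=0)\le1/N$. A median of $A$ under $\mathbb Q$ is therefore positive. Multiplying all scores by one constant, we may assume that 1 is a median. Set
$$
h=1/\max(1,A),\qquad s_j=\mathbb E_{\mathbb Q}[h|g_j|],\qquad r_j=\mathbb E_{\mathbb Q}[h(g_j)_-].
$$
Since $hA\le1$, with equality on $\{A\ge1\}$, we have $\sum_js_j\le1$ and $\sum_jr_j\ge\frac12\mathbb E_{\mathbb Q}[hA]\ge\frac14$.

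Let $\mathcal G=\{j:r_j>s_j/8\}$. The indices outside $\mathcal G$ contribute at most $1/8$ to $\sum_jr_j$. As $s_j\ge r_j$, it follows that $s:=\sum_{j\in\mathcal G}s_j\ge1/8$.

*Step 2: A diagonally dominant matrix.* For $i,j\in\mathcal G$, define
$$
v_j=\mathbb E_{\mathbb Q}[hS\,(1,X)\mathbf 1_{H_j}],\qquad B_{ij}=\frac{\beta_i^\top v_j}{s_i}=\frac{\mathbb E_{\mathbb Q}[hg_i\mathbf 1_{H_j}]}{s_i}.
$$
Then $|B_{jj}|=r_j/s_j>1/8$, and
$$
\sum_{i\in\mathcal G}\frac{s_i}{s}|B_{ij}|\le8\,\mathbb E_{\mathbb Q}[hA\mathbf 1_{H_j}]\le\frac8N .
$$

Draw $i_1,\dots,i_{2m+2}$ independently from $\mathcal G$ with probabilities $s_i/s$. For each position $a$, the sum $\sum_{a'\ne a}|B_{i_{a'}i_a}|$ has mean at most $16(m+1)/N\le1/32$. By Markov's inequality, it is at most $1/16$ with probability at least $1/2$. Some outcome therefore has $m+1$ positions with this property.

Keep these positions. Their indices are distinct because $|B_{jj}|>1/16$, and we relabel them $0,\dots,m$. The resulting square matrix $B$ satisfies
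$$
\|Bb\|_1\ge\sum_j|b_j|\Big(|B_{jj}|-\sum_{i\ne j}|B_{ij}|\Big)\ge\frac{\|b\|_1}{16}.
$$
Thus $B$ is invertible, and $\beta_0,\dots,\beta_m$ are linearly independent.

*Step 3: The polytope.* The span of $\beta_0,\dots,\beta_m$ contains an $m$-dimensional subspace of vectors with zero intercept. Let $\Pi$ be the orthogonal projection onto it, regarded also as a projection of $\mathbb R^p$.

For a point $x$, put $y(x)=(f_i(x)/s_i)_{i=0}^m$ and $b=B^{-1}y(x)$. The vector $(1,x)-\sum_jb_jv_j$ is orthogonal to $\beta_0,\dots,\beta_m$. Hence
$$
\Pi x=\sum_jb_j\Pi v_j,\qquad \|b\|_1\le16\|y(x)\|_1 .
$$

Since $h=1$ on $\{A\le1\}$, we have $\mathbb E_{\mathbb Q}[\mathbf 1(A\le1)\|y(X)\|_1]\le m+1$. Markov's inequality and $\mathbb Q(A\le1)\ge1/2$ give $\mathbb Q\{\|y(X)\|_1\le4(m+1)\}\ge1/4$. On this event $\|b\|_1\le N/8$, so $\Pi X\in\operatorname{aconv}(w_j)$ with $w_j=N\Pi v_j/8$. Because $d\mathbb Q/d\mathbb P\le1/(Nt)$, the event has $\mathbb P$-probability at least $Nt/4\ge t$.

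Finally, $\omega_j=N\mathbf 1_{H_j}\,d\mathbb Q/d\mathbb P$ satisfies $\omega_j\le1/t$ and $\mathbb E\omega_j\le1$. For a unit vector $u$ in the range of $\Pi$, Hölder's inequality gives
$$
8|u^\top w_j|\le\mathbb E[\omega_j|u^\top X|]\le t^{-1/\ell}\|u^\top X\|_\ell\le e\|u^\top X\|_\ell .
$$
This proves the bound on $|w_j|$. ∎

### S.2 Proof of Theorem 2

Affine functions of $X$ are affine functions of $\xi$, so we may assume $X=\xi$. Put $\ell=\log(e/t)$.

*Cases (II) and (III).* We use two published facts about a projection $\Pi$ of rank $m$.

- In case (II), $\mathbb P(|\Pi X|\le\sqrt m/2)\le2e^{-m/K_1}$ (Rudelson and Vershynin, 2013, Theorem 2.1).
- In case (III), $\Pi X$ has a density bounded by $K^m$ on the range of $\Pi$ (Rudelson and Vershynin, 2015, Theorem 1.1).

In both cases $\|u^\top X\|_\ell\le K_0\sqrt\ell$ for unit vectors $u$. By Lemma 1, it suffices to find $m\le K\Lambda(\ell)$ for which every polytope in that lemma has probability less than $t$.

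In case (II), take $m=\lceil\max(4K_0^2,K_1)\,\ell\rceil$. The polytope lies in the ball of radius $\sqrt m/2$, so its probability is at most $2e^{-\ell}<t$.

In case (III), the $m+1$ vectors $w_j$ satisfy a linear relation. Moving the coefficients of a point of the polytope along this relation, we can make one of them vanish without increasing their $\ell_1$ norm. The polytope is therefore covered by $m+1$ cross-polytopes, each generated by $m$ of the vectors. By Hadamard's inequality, each has volume at most $(2K_0\sqrt\ell)^m/m!$. The probability of the polytope is thus at most $(K_2\sqrt\ell/m)^m$.

Take $m=\lceil K_3\ell/\log(e\ell)\rceil$, with $K_3\ge4$ so large that $m/(K_2\sqrt\ell)\ge(e\ell)^{1/4}$ for all $\ell\ge1$. The probability is then at most $e^{-\ell}<t$.

*Case (I).* We use Grünbaum's inequality: a log-concave distribution gives probability at least $1/e$ to every halfspace containing its mean (Lovász and Vempala, 2007, Lemma 5.12). We iterate it as in the center-of-gravity method (Levin, 1965; Newman, 1965).

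For $s\in\{\pm1\}$, let $\mu_s$ be the measure $W\mathbf 1(S=s)\,d\mathbb P$. We claim that every convex Borel set $D$ on which $d_{\bar f}=-s$ satisfies
$$
\mu_s(D)\le t\{2+2.2\log_+(\mathbb P(D)/t)\}. \tag{4}
$$

Start from $D_0=D$. If $\mathbb P(D_i)>t$, let $x_i\in D_i$ be the mean of the log-concave law $\mathbb P(\cdot\mid D_i)$. Since $d_{\bar f}(x_i)=-s$, some $j$ has $d_{f_j}(x_i)=-s$. Put $D_{i+1}=D_i\cap\{d_{f_j}=s\}$, which is convex.

The removed set has $\mu_s$-measure at most $\operatorname{err}(f_j)\le t$. By Grünbaum's inequality,
$$
\mathbb P(D_{i+1})\le(1-1/e)\,\mathbb P(D_i)\le e^{-1/2.2}\,\mathbb P(D_i).
$$
After at most $\lceil2.2\log_+(\mathbb P(D)/t)\rceil$ steps, the remaining set has $\mathbb P$-measure at most $t$, and hence $\mu_s$-measure at most $t$. This proves (4). Applying (4) to $\{d_{\bar f}=-s\}$ for both signs gives $\operatorname{err}(\bar f)\le t\{4+4.4\log(1/t)\}$, which proves (a).

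For (b), take $D^s=\{d_{\bar f}=-s,\ d_{f_1}=s\}$ and $y_s=\mu_s(D^s)/t$. On $D^s$, exactly one of $\bar f$ and $f_1$ errs. Since $W\ge1/\kappa$, this gives $\mathbb P(D^s)\le\kappa t(1+y_s)$. By (4),
$$
y_s\le2+2.2\log\kappa+2.2\log(1+y_s)\le4+2.2\log\kappa+y_s/2,
$$
so $y_s\le8+4.4\log\kappa$. The two rules agree outside $D^{+1}\cup D^{-1}$. Therefore $\operatorname{err}(\bar f)\le t(1+y_{+1}+y_{-1})\le17t\log(e\kappa)$. ∎

### S.3 Proofs of Theorems 3 and 4

Each rule has its own dual variable in (1). We first replace these by a common one.

Put $\theta=-v$ and $S=\operatorname{sign}C$. Since $c'>1$, the infimum in (1) for $f_j$ is attained at some $\eta_j$, and
$$
c'F_{\eta_j}(f_j)^{1/q}\le\theta-\eta_j .
$$
In particular $\eta_j\le\theta$. Define
$$
\eta=\min_j\eta_j,\qquad \tau=\Big(\frac{\theta-\eta}{c'}\Big)^q,\qquad W=(|C|-\eta)^q\,\mathbf 1(|C|>\theta).
$$
We claim that
$$
\mathbb E(-|C|-\eta)_+^q\le\tau,\qquad \operatorname{err}_W(f_j)\le\tau\ \text{ for all }j. \tag{5}
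$$

The first bound follows from $-|C|\le-Cd_{f_j}$, applied to an index with $\eta_j=\eta$. For the second, note that $-Cd_{f_j}=|C|$ where $f_j$ errs. If $\eta_j=\theta$, then $F_\theta(f_j)=0$, so $f_j$ almost surely does not err on $\{|C|>\theta\}$. If $\eta_j<\theta$, then on $\{|C|>\theta\}$,
$$
|C|-\eta\le\frac{\theta-\eta}{\theta-\eta_j}\,(|C|-\eta_j).
$$
Taking $q$-th powers and integrating over the errors of $f_j$ proves (5).

Next, we have
$$
F_{\eta+2\theta_+}(\bar f)\le\tau+\operatorname{err}_W(\bar f),\qquad\text{and}\qquad F_\theta(\bar f)\le\operatorname{err}_W(\bar f)\ \text{ if }\theta>0. \tag{6}
$$
For the first inequality, the integrand is at most $W$ where $\bar f$ errs and $|C|>\theta$. Everywhere else it is at most $(-|C|-\eta)_+^q$, because $|C|-2\theta\le-|C|$ when $|C|\le\theta$. For the second inequality, only errors with $|C|>\theta$ contribute, and $\eta\le\theta$.

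*Proof of Theorem 4.* Here $\eta\le\theta=-v<0$. The weight $W$ lies between $|\eta|^q$ and $\kappa|\eta|^q$, where $\kappa=(1+M/v)^q$. After rescaling $W$, Theorem 2(b) and (5) give $\operatorname{err}_W(\bar f)\le17\tau\log(e\kappa)$. The case $\tau=0$ follows by letting $t\downarrow0$. By (1) and (6),
$$
-\mathcal V_c(\bar f)\le\eta+c\{18\log(e\kappa)\}^{1/q}\,\frac{\theta-\eta}{c'}\le\theta. \qquad ∎
$$

*Proof of Theorem 3.* Hölder's inequality gives $\mathcal V_c(\bar f)\ge-cM$, so we may assume $\theta\le cM$. We may also assume $c'\ge2$. For an index with $\eta_j=\eta$,
$$
\theta\ge\eta+2\,\mathbb E(-Cd_{f_j}-\eta)\ge-\eta-2M .
$$
Together with $\eta\le\theta$, this gives $|\eta|\le(c+2)M$, and hence $\|W\|_2\le(4cM)^q$.

Let $K_0\ge1$ be the constant of Theorem 2(a), and put
$$
L=2(4cM)^{2q}(c/\epsilon)^q,\qquad \sqrt{t_0}=\frac{(\epsilon/c)^q}{4K_0L}.
$$
Then $t_0\le1$, $\log(e/t_0)\le K\log(ecM/\epsilon)$, and $\mathbb E[W\mathbf 1(W>L)]\le(\epsilon/c)^q/2$.

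Apply Theorem 2(a) to the weight $W\mathbf 1(W\le L)/L$ with $t=\max(\tau/L,t_0)$. If $t>1$, the trivial bound $\operatorname{err}\le1$ suffices. Using $\Lambda(\log(e/t_0))\le2/\sqrt{t_0}$, we obtain
$$
\operatorname{err}_W(\bar f)\le K_0\Lambda(\log(e/t_0))\,\tau+(\epsilon/c)^q .
$$
For a sufficiently large constant in the condition on $c'$, it follows that
$$
c\{\tau+\operatorname{err}_W(\bar f)\}^{1/q}\le\frac{\theta-\eta}{4\lambda}+\epsilon. \tag{7}
$$
Without Assumption 1, inequality (3) gives (7) directly with $\epsilon=0$.

We now combine (1), (6) and (7) in three cases.

- If $\theta\le0$, the dual variable $\eta$ gives $-\mathcal V_c(\bar f)\le\theta+\epsilon$.
- If $\theta>0$ and $\eta\le-3\theta$, the dual variable $\eta+2\theta$ gives $-\mathcal V_c(\bar f)\le(9\theta+3\eta)/4+\epsilon\le\epsilon$.
- If $\theta>0$ and $\eta>-3\theta$, the dual variable $\theta$ gives $-\mathcal V_c(\bar f)\le\theta+\theta/\lambda+\epsilon$.

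In every case $\mathcal V_c(\bar f)\ge v-v_-/\lambda-\epsilon$. ∎

### S.4 Proof of Corollary 5

Suppose that every point has depth less than $\alpha\le1$. Then every point lies in an open halfspace $\{f<0\}$ of $\mathbb Q$-measure less than $\alpha$. Choose a closed ball of $\mathbb Q$-measure at least $3/4$, and cover it by finitely many such halfspaces $\{f_j<0\}$. By compactness and the minimax theorem, some convex combination $\bar f$ is negative on the whole ball.

Let $w=d\mathbb Q/d\mathbb P$ and $L=4^{q-1}c^q$. Markov's inequality gives $\mathbb Q(w>L)\le1/4$. Take $S=+1$ and $W=w\mathbf 1(w\le L)/L$. Then $\operatorname{err}(f_j)\le\alpha/L$ and $\operatorname{err}(\bar f)\ge1/(2L)$. By Theorem 2(a),
$$
\frac1{2\alpha}\le K\Lambda\Big(\log\frac{eL}{\alpha}\Big)\le K\Lambda(\log(eL))+K\log\frac1\alpha .
$$
Absorbing the last term into the left side gives $1/\alpha\le K\Lambda(\log(ec))$. ∎

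### S.5 Proof of Theorem 6

We use two elementary facts. First, (1) gives, for every real $a$,
$$
\mathcal V_{c'}(f)\ge a-c'\|(a-Cd_f)_+\|_q. \tag{8}
$$
Second, the density of $\mathbb P(\cdot\mid G)$ has $L^k$ norm $\mathbb P(G)^{-1/q}$. This conditional law therefore belongs to $\mathcal P_c$ whenever $\mathbb P(G)\ge c^{-q}$.

*The basic configuration.* In dimension $m\ge2$, we construct disjoint sets $G_1,\dots,G_m$ of equal probability $\mu_m$. On $G_j$, we require $f_j<0$, $f_l>0$ for $l\ne j$, and $\sum_lf_l<0$.

- Bernoulli: use (2) and $G_j=\{e_j\}$. Then $\mu_m=2^{-m}$.
- Laplace: use $f_j=x_j$ and $G_j=\{x_j<-m,\ 0<x_l<1\text{ for }l\ne j\}$. Then $\mu_m\ge e^{-3m}$.
- Normal: use $f_j=x_j$ and $G_j=\{x_j<-\sqrt m,\ 0<x_l<m^{-1/2}\text{ for }l\ne j\}$. Then $\mu_m\ge e^{-Km\log m}$.

In each case, for all small $t$, there is $m\ge\Lambda(\log(e/t))/K$ with $\mu_m\ge t$. Write $G=\bigcup_jG_j$.

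*(a)* Take $S=+1$ and $W=(t/\mu_m)\mathbf 1_G$. Then $\operatorname{err}(f_j)=t$ and $\operatorname{err}(\bar f)=mt$.

*(b)* In the two continuous cases, choose $m$ as above for $t=c^{-q}$. Shrink each $G_j$ to probability $c^{-q}/m$, and let $C=\mathbf 1_G$. Then $\mathbb P(\cdot\mid G)\in\mathcal P_c$, so $\mathcal V_c(\bar f)=-1$. By (8) with $a=0$, we have $\mathcal V_{c'}(f_j)\ge-1/8$ for $c'\le cm^{1/q}/8$.

In the Bernoulli case, use the CTE of Section 2.3 and the largest $m$ with $m2^{-m}\ge c^{-q}$. Then $m\ge q\log_2c$ for large $c$, and $2^{-m}\le2c^{-q}/m$. Again $\mathcal V_c(\bar f)=-1$. By (8) with $a=1$, we have $\mathcal V_{c'}(f_j)\ge1/2$ for $c'\le c(m/2)^{1/q}/4$.

For the depth statement, take $\mathbb Q=\mathbb P(\cdot\mid G)$. Every point lies either in $\{\bar f\ge0\}$, which has $\mathbb Q$-measure 0, or in some $\{f_j\le0\}$, which has $\mathbb Q$-measure $1/m$.

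*(c)* Let $m$ be the largest integer with $u:=e^{-5m/q}\ge2v$. Then $m\ge\max\{2,\log(1/v)/K\}$ for small $v$. For $c\ge2$, put $\delta=(c-1)^{-q}/m$. Use Laplace coordinates $x_0,\dots,x_m$ and the scores $f_j=x_0+\delta x_j$. The set
$$
\{0<x_0<\delta,\ x_j<-2m,\ 0<x_l<1\text{ for }l\notin\{0,j\}\}
$$
has probability at least $\delta e^{-5m}$. Let $G_j$ be a subset of exactly this probability. The sign pattern of the basic configuration holds on these sets.

Put $C=1$ on $G=\bigcup_jG_j$, and $C=u\operatorname{sign}x_0$ elsewhere. Outside $G$, the rule $f_j$ errs with probability at most $\mathbb P(|X_0|\le\delta|X_j|)\le\delta$. By (8) with $a=u$,
$$
\mathcal V_{c'}(f_j)\ge u(1-4c'\delta^{1/q})\ge v\qquad\text{for }c'\le(c-1)m^{1/q}/8 .
$$

The law $\mathbb Q=(1-u)\mathbb P+u\,\mathbb P(\cdot\mid G)$ has density norm at most $1+u\,\mathbb P(G)^{-1/q}=c$. Since $Cd_{\bar f}\le u$ everywhere and $Cd_{\bar f}=-1$ on $G$, we get $\mathcal V_c(\bar f)\le(1-u)u-u<0$.

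*(d)* Use the example of Section 2.3, with a prevalence $\pi\le1/p$ satisfying $p\pi(1-\pi)^{p-1}=c^{-q}$. Such a prevalence exists because the left side increases from 0 to at least $1/e$ on $[0,1/p]$. The average errs with probability $c^{-q}$, so $\mathcal V_c(\bar f)=-1$. Each $f_j$ errs with probability $c^{-q}/p$, and (8) with $a=1$ gives $\mathcal V_{c'}(f_j)\ge1/2$. ∎
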